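# Moving particles: a one-formula proof of the Poisson law in Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** To reach a rare domain $F=\{g>q\}$ of probability $p$, the Moving Particles algorithm keeps $N$ points and repeatedly redraws the lowest one above its own level. Walter showed that (1) the levels, on a logarithmic scale, and the labels of the moved particles form a marked Poisson process with parameter $N$; and (2) the number of moves is Poisson with parameter $N\log 1/p$.

We derive both results, under the same hypothesis, from one observation: the law of a whole run is a product measure restricted by a chain of inequalities. The proof is the same for every $N$. It uses no memorylessness, no conditional law of order statistics and no theorem on Poisson processes.

*Keywords:* Rare event simulation, Multilevel Splitting, Last Particle Algorithm, Nested sampling, Records

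## 1. Introduction

**Context.** Let $X$ be the random input of a system, $g$ a measurable score and $F=\{x\mid g(x)>q\}$ a failure domain of small probability $p$. Independent sampling takes about $1/p$ draws to find a point of $F$. If each draw is conditioned to beat the previous one, about $\log 1/p$ draws suffice. The central result of Walter [11, Theorems 1–2 and Corollaries 1–2] gives the exact law of this procedure for one particle and for $N$ particles. The parallel estimators of that paper rest on it.

**Proofs for one particle.** The levels of a single particle are distributed as the records of an iid sequence, whose Poisson structure is classical (Tata [10]; see [2]). Huber and Schott [5] and Walter [11] obtain it by applying the probability integral transform to each conditional law. Equivalently, one reduces to the exponential distribution and uses its lack of memory.

**Proofs for $N$ particles.** Walter starts from the one-particle theorem, argues that the particles evolve independently, and superposes their Poisson processes. The unmarked statement is due to Guyader, Hengartner and Matzner-Løber [4], and is also the shrinkage law of Skilling's nested sampling [8]. The usual argument in that setting shows that the population is again a conditionally iid sample after each move, and then takes a minimum of independent variables; see [1, 9] for recent accounts. Simonnet [7] studies the number of moves combinatorially, in discrete state spaces.

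**Main results.** We give a direct proof of Walter's four statements. The normalising constant of a conditional draw depends only on the point being left, so we attach it to that point. The current particles then carry the original measure at every step, and the law of the run can be written down at once (Lemma 1). Integrating it gives the theorems.

For one particle this device yields the classical joint density of records [2], which is the model for our argument. If the draws are made by rejection from one iid sequence, the levels for $N$ particles are the $N$-th record values of Dziubdziela and Kopociński [3], whose joint density is also known. Our contribution is to keep the labels and the current positions in the formula, which reduces the induction to renaming a variable.

## 2. Reaching the failure domain

### 2.1. Setting

Let $\mu$ be the law of $X$ on $\mathbb R^d$ and let $g:\mathbb R^d\to\mathbb R$ be measurable. As in [11], the only hypothesis is that $g(X)$ has a continuous distribution function. This function may have flat parts and need not have a density. Put
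$$
\Lambda(y)=-\log\mu(g>y),\qquad h=\Lambda\circ g .
$$
We call $h(x)$ the *height* of $x$. We fix $q\in\mathbb R$ such that $F=\{g>q\}$ has probability $p>0$.

By a Poisson process with parameter $N$ we mean a sequence $0=T_0<T_1<\cdots$ whose gaps are iid exponential with rate $N$. It is *marked* if it comes with labels $J_1,J_2,\dots$ that are iid uniform on $\{1,\dots,N\}$ and independent of the times.

### 2.2. Ideal case

All draws are exact, and the law prescribed for a draw is its conditional law given the past. Initial draws are not counted as moves.

#### 2.2.1. One particle

**Algorithm 1.**

- Draw $Z_1\sim\mu$.
- For $n\ge1$, move to $Z_{n+1}\sim\mu(\,\cdot\mid g>g(Z_n))$.

**Theorem 1.** *The heights $(h(Z_n))_{n\ge1}$ form a Poisson process with parameter $1$.*

**Corollary 1.** *The particle enters $F$ after a Poisson number of moves, with mean $\log 1/p$.*

These are the case $N=1$ of the next two statements and need no separate proof.

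#### 2.2.2. $N$ particles

**Algorithm 2.**

- Draw $X_0^1,\dots,X_0^N$ independently from $\mu$.
- For $n\ge1$:
  - let $J_n$ be an index $i$ minimising $g(X_{n-1}^i)$, and set $Z_n=X_{n-1}^{J_n}$ and $T_n=h(Z_n)$;
  - draw $X_n^{J_n}\sim\mu(\,\cdot\mid g>g(Z_n))$, and keep $X_n^i=X_{n-1}^i$ for $i\ne J_n$.

In [11] the initial draws take up the first $N$ iterations. Our $(T_n,J_n)$ is therefore the pair $(\Lambda(q_m^{i_m}),i_m)$ of that paper, with $m=N+n-1$.

**Theorem 2.** *The sequence $(T_n,J_n)_{n\ge1}$ is a marked Poisson process with parameter $N$.*

**Corollary 2.** *Let $M$ be the least $n\ge0$ such that $X_n^1,\dots,X_n^N$ all lie in $F$. Then $M$ is Poisson with mean $N\log 1/p$. The final positions are iid with law $\mu(\,\cdot\mid F)$, and are independent of $M$.*

### 2.3. The law of a run

Define $\nu(dz)=e^{h(z)}\mu(dz)$. By the definition of $h$ we have $\mu(g>g(z))=e^{-h(z)}$, so a move from $z$ to $x$ satisfies
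$$
\mu(dz)\;\mu(dx\mid g>g(z))=\mathbf 1\{g(z)<g(x)\}\;\nu(dz)\,\mu(dx).\tag{1}
$$
The abandoned point now carries $\nu$, and the new point carries $\mu$. Iterating gives the following formula.

**Lemma 1.** *Let $n\ge0$ and $w\in\{1,\dots,N\}^n$. The law of $(Z_1,\dots,Z_n,X_n^1,\dots,X_n^N)$, restricted to the event $\{(J_1,\dots,J_n)=w\}$, is*
$$
\mathbf 1\Big\{g(z_1)<\dots<g(z_n)<\min_i g(x_i)\Big\}\;\prod_{k=1}^n\nu(dz_k)\prod_{i=1}^N\mu(dx_i).\tag{2}
$$
*In particular, it does not depend on $w$.*

Integrating out the $x_i$ gives Theorem 2. Inserting $q$ between $g(z_n)$ and $\min_i g(x_i)$ gives Corollary 2. The appendix contains the complete proofs.

### 2.4. Comparison with earlier proofs

**Superposition.** Written in full, the route of [11] has four steps:

1. prove the one-particle theorem;
2. identify the adaptively scheduled run with the ordered merger of $N$ independent runs;
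3. apply the superposition theorem, with marks [6];
4. pass from exponential gaps to Poisson counts.

**Conditional independence.** The other usual route needs the joint law of the minimum of a sample, its index and the surviving points. This law is carried through an induction, conditionally on the past random levels. Step 4 is then still required.

**Conclusion on the proof.** Here these steps are replaced by one induction on identity (1) and two integrations. The probability integral transform is used once, for $\mu$ itself. The independence of the particles becomes a consequence (Proposition 1).

For Theorem 1 taken alone, the memorylessness argument already takes only a few lines, and we claim no saving in length. The simplification is that the full result, with $N$ particles and their marks, now has the same proof as the one-particle case and needs no outside result on Poisson processes.

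## 3. Application to parallel probability estimation

Formula (2) also shows that the particles can be moved on separate processors.

**Proposition 1.** *In Algorithm 2, list the successive positions of each particle up to its entry into $F$. These $N$ lists are independent, and each is distributed as a run of Algorithm 1 stopped on entering $F$.*

The estimator $\widehat p=(1-1/N)^M$ of [4, 11] thus has the same law however the $N$ particles are divided among processors. Corollary 2 gives $\operatorname E[s^M]=p^{N(1-s)}$. Taking $s=1-1/N$ and $s=(1-1/N)^2$ recovers the known moments
$$
\operatorname E[\widehat p\,]=p,\qquad \operatorname{var}[\widehat p\,]=p^2\big(p^{-1/N}-1\big).
$$

## Appendix

**The law of the height.** Let $t>0$. The function $y\mapsto\mu(g>y)$ is continuous and non-increasing from $1$ to $0$, so there is a largest $y$ at which it equals $e^{-t}$. For this $y$ we have $\{h>t\}=\{g>y\}$, whence $\mu(h>t)=e^{-t}$.

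We discard the null set $\{h=\infty\}$, so that every move is well defined. Since $\nu=e^h\mu$,
$$
h\text{ maps }\nu\text{ to Lebesgue measure on }(0,\infty).\tag{3}
$$
In particular, under any product of copies of $\mu$ and $\nu$, the coordinates have distinct heights almost everywhere. Since $\Lambda$ is non-decreasing, $g$ then ranks them in the same strict order as $h$.

**Proof of Lemma 1.** For $n=0$ there is no constraint, and (2) is the law of the initial sample.

Assume (2) for $n$. Ties being negligible, the further condition $J_{n+1}=j$ restricts (2) to the set where $x_j$ is strictly the lowest particle. Rename $x_j$ as $z_{n+1}$. With $\min\emptyset=+\infty$, the constraint becomes
$$
g(z_1)<\dots<g(z_n)<g(z_{n+1})<\min_{i\ne j}g(x_i).
$$
Now draw the new $x_j$. By (1), this replaces the factor $\mu(dz_{n+1})$ with
$$
\mathbf 1\{g(z_{n+1})<g(x_j)\}\,\nu(dz_{n+1})\,\mu(dx_j).
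$$
The result is (2) for $n+1$. ∎

**Proof of Theorems 1 and 2.** Let $n\ge1$ and integrate out the $x_i$ in (2). Each contributes $\mu(g>g(z_n))=e^{-h(z_n)}$. By (3), on the event $\{(J_1,\dots,J_n)=w\}$ the vector $(T_1,\dots,T_n)$ therefore has density
$$
e^{-Nt_n}=\prod_{k=1}^n\Big(\frac1N\cdot Ne^{-N(t_k-t_{k-1})}\Big)
\qquad\text{on }\ 0=t_0<t_1<\dots<t_n .
$$
The change from times to gaps has Jacobian $1$. So the labels are uniform, the gaps are exponential with rate $N$, and all of them are independent. ∎

**Proof of Corollaries 1 and 2.** We have $M=n$ exactly when $Z_1,\dots,Z_n\notin F$ and $X_n^1,\dots,X_n^N\in F$. On this event (2) becomes
$$
\mathbf 1\{g(z_1)<\dots<g(z_n)\le q\}\prod_{k=1}^n\nu(dz_k)\;\prod_{i=1}^N\mathbf 1_F(x_i)\,\mu(dx_i).\tag{4}
$$
Let $t=\Lambda(q)=\log 1/p$. Since $\{h<t\}\subset\{g\le q\}\subset\{h\le t\}$, (3) gives $\nu(g\le q)=t$. By symmetry among their $n!$ orderings, the $z_k$ contribute mass $t^n/n!$. The $x_i$ contribute $p^N=e^{-Nt}$. Summing over the $N^n$ words $w$ gives
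$$
\operatorname P[M=n]=e^{-Nt}\frac{(Nt)^n}{n!}.
$$
These probabilities sum to $1$, so $M$ is almost surely finite. The assertion about the final positions follows from the product form of (4). ∎

**Proof of Proposition 1.** Fix the numbers of moves $n_1,\dots,n_N$ of the particles. For a word $w$ containing each letter $i$ exactly $n_i$ times, write $z^i_r$ for the variable $z_k$ at the $r$-th occurrence of $i$.

In the absence of ties, $N$ increasing lists can be interleaved into one increasing list in exactly one way. The sum of (4) over these words is therefore
$$
\prod_{i=1}^N\Big[\mathbf 1\{g(z^i_1)<\dots<g(z^i_{n_i})\le q\}\prod_{r=1}^{n_i}\nu(dz^i_r)\;\mathbf 1_F(x_i)\,\mu(dx_i)\Big].
$$
Each bracket is (4) for a single particle making $n_i$ moves. ∎

## References

[1] J. G. Albert. Phantom-Conditioned Nested Sampling. arXiv:2609.32120, 2026.

[2] B. C. Arnold, N. Balakrishnan and H. N. Nagaraja. *Records*. Wiley, 1998.

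[3] W. Dziubdziela and B. Kopociński. Limiting properties of the $k$-th record values. *Zastos. Mat.* 15:187–190, 1976.

[4] A. Guyader, N. Hengartner and E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* 64:171–196, 2011.

[5] M. Huber and S. Schott. Random construction of interpolating sets for high dimensional integration. arXiv:1112.3692, 2011.

[6] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[7] E. Simonnet. Combinatorial analysis of the adaptive last particle method. *Stat. Comput.* 26, 2016. doi:10.1007/s11222-014-9489-6.

[8] J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Anal.* 1(4):833–860, 2006.

[9] C. Talbot and M. Prathaban. A necessary and sufficient criterion for live-point independence in MCMC-based nested sampling. arXiv:2612.23250, 2026.

[10] M. N. Tata. On outstanding values in a sequence of random variables. *Z. Wahrsch. Verw. Gebiete* 12:9–20, 1969.

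[11] C. Walter. Moving Particles: a parallel optimal Multilevel Splitting method with application in quantiles estimation and meta-model based algorithms. arXiv:1405.2800, 2014.
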